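\documentclass{llncs}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amsfonts}

\newcommand{\Vol}{\mathrm{Vol}}
\begin{document}
\title{The Price of Predicting a Low-Regret Agent from Its Consistent Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Alaei, Badanidiyuru, Mahdian and Yazdanbod study how to predict a $k$-armed bandit agent who faces public, changing costs, receives private rewards, and has regret at most $f(t)$ after $t$ rounds. Their algorithm holds a plurality vote among the value vectors consistent with the agent's past. We determine how far this approach can be improved. Suppose that $f$ is nondecreasing, $f(\lfloor T/2\rfloor)\ge\max\{k,f(T)/3\}$, and $k^6f(T)\le T^{1-\Omega(1)}$. For large $T$, the worst-case regret of their algorithm is then $\Theta(k^4f(T)\log T)$, so every factor in their upper bound is necessary. The best rule that sees only the current distribution of the voters' rankings has regret $\Theta(k^2f(T)\log T)$. The best predictor with unlimited memory that sees, in place of the agent's actions, the consistent set up to a factor of two in $f$ has regret $\Theta(kf(T)\log T)$. All three lower bounds hold against an agent with zero regret. Our construction also refutes the main lemma in the original analysis, and we prove the original upper bound by a different argument.
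\end{abstract}

\section{Introduction}

An advertising platform that plans to change its prices would like to know what its advertisers will buy afterwards. It has records of their purchases, but not of the value they obtained. An established response is to assume that an advertiser has low regret, to compute the set of values under which this assumption fits the records, and to base predictions on that set~\cite{NST15}. The set is an attractive summary because it does not depend on how the advertiser learns.

Alaei et al.~\cite{ABMY19} turned this idea into an online algorithm. An agent repeatedly chooses one of $k$ arms at posted costs, with regret at most $f(t)$ after $t$ rounds. Each consistent value vector votes for its best arm, and the arm with the largest volume of votes is predicted. They state a regret bound of $O(k^4(f(T)+1)\log T)$, give a lower bound of $k/4$, and ask what is achievable. For unrestricted predictors, recent work on online inverse optimization yields $O(f(T)+k)$~\cite{Sak26}. That method processes the agent's individual actions and makes no use of the consistent set. It leaves open whether the factor $k^4\log T$ comes from the analysis, from the choice of voting rule, or from relying on the set at all.

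We show that none of it comes from the analysis, and we divide it between the other causes. The table gives worst-case regrets when $f$ is nondecreasing,
\begin{equation}\label{eq:regime}
f(\lfloor T/2\rfloor)\ge\max\{k,f(T)/3\}
\qquad\text{and}\qquad k^6f(T)\le T^{1-\varepsilon}
\end{equation}
for a fixed $\varepsilon>0$ and large $T$. An example is $f(t)=\sqrt{kt}$ with $T\ge k^{14}$. The individual theorems need less than~\eqref{eq:regime}.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
Predictor & Regret & Theorems\\
\hline
Plurality, the algorithm of~\cite{ABMY19} & $\Theta(k^4f(T)\log T)$ & \ref{thm:upper}, \ref{thm:plurality}\\
Best voting rule on the current rankings & $\Theta(k^2f(T)\log T)$ & \ref{thm:upper}, \ref{thm:voting}\\
Best predictor given approximate sets & $\Theta(kf(T)\log T)$ & \ref{thm:reportupper}, \ref{thm:reportlower}\\
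\hline
\end{tabular}
\end{center}

In the last row the predictor does not see the agent's actions. In each round it sees the costs and a set lying between the consistent sets for $f$ and for $2f$, and it may remember everything. All three lower bounds use an agent who always plays her best arm. The predictor therefore pays for errors that it tolerates but that never occur.

The fourth power has a geometric explanation. We make the consistent set resemble a simplex of dimension about $k/2$, with the true values near its apex. Most of the volume lies within a $1/k$ fraction of the height from the base. The remaining arms are near-copies of the correct arm and split its vote, so a wrong arm can win with the support of a layer of relative thickness $1/k^2$. Removing such a layer costs the predictor about $k^2f(T)$, and about $k^2$ layers must be removed to halve the height.

This example contradicts Lemma~1 of~\cite{ABMY19}, which asserts a relative thickness of at least $1/(8k)$. Their main theorem is nevertheless true, and we give a new proof of it. The same proof shows that their second result, a bound on wrong predictions when the best arm leads by a fixed margin, can be improved by a factor of $k^2$ when $f(T)\ge k$.

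\section{Related Work}

The closest work is~\cite{ABMY19}, whose model we use. Inference through the set of values that rationalize low regret is due to Nekipelov, Syrgkanis and Tardos~\cite{NST15}. Similar sets are used in inverse reinforcement learning with suboptimal demonstrators~\cite{KDVZ26}.

The model is a special case of online inverse linear optimization~\cite{BPS17,BFL25,GGK21}. Logarithmic regret in that problem~\cite{BFL25,GGK21,STBO25} has been improved to bounds independent of the horizon~\cite{Cai26,Gup26}. Sakaue~\cite[Theorem~1]{Sak26} treats suboptimal agents through a bound for convex losses. On the unit ball of $\mathbb R^d$, with subgradients of norm at most $B$, the linearized regret is $O(B\sqrt d+(B\sqrt d\,D)^{1/2})$, where $D$ is the comparator's total loss above the per-round minima. Applied to the losses $x\mapsto\ell_t(\sqrt k\,x)$ defined below, this gives prediction regret $f(T)+O(k+\sqrt{kf(T)})$. We use this result only for comparison. Our lower bounds show that no predictor in the three classes above can match it.

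Foster, Han, Qian and Rakhlin~\cite{FHQR24} study learners that see offline estimates instead of data. For finite classes and metric-like losses, they show that the offline error is multiplied, in the worst case, by the logarithm of the class size. Our last row has the same form. Regret is not metric-like, however, and uniform averaging over the consistent set loses a further factor of $k$ here (Theorem~\ref{thm:voting}). Our algorithm for that row instead increases the weight of hypotheses under which its own predictions were bad. We take this idea from Joshi et al.~\cite{JLB25}, who use it with observed demonstrations and also show that majority vote is suboptimal for general finite reward classes. In our setting the agent's losses are hidden and enter only the analysis.

Two ideas come from social choice. Vote splitting among near-copies is the failure of independence of clones~\cite{Tid87}. The use of Gr\"unbaum's inequality~\cite{Gru60} to bound the Simpson--Kramer score is due to Caplin and Nalebuff~\cite{CN88}. Potentials built from loss-weighted densities are standard, for example in robust contextual search~\cite{PPS22}.

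\section{Model}

There are $k\ge2$ arms with unknown mean rewards $v^*\in[0,1]^k$, and $T\ge2$ rounds. In round $t$ a cost vector $c^t$ is announced, the predictor chooses an arm $p_t$, and the agent plays an arm $a_t$. The predictor never sees rewards. For a value vector $v$, put
\[
u_t(v,i)=v_i-c^t_i,\qquad g_t(v,i)=\max_j u_t(v,j)-u_t(v,i),
\]
\[
\ell_t(v)=g_t(v,a_t),\qquad \Lambda_t(v)=\sum_{t'\le t}\ell_{t'}(v).
\]
Each $g_t(\cdot,i)$ is nonnegative, convex, and $2$-Lipschitz in the maximum norm. The agent satisfies $\Lambda_t(v^*)\le f(t)$ for all $t$, where $f$ is known, nonnegative and nondecreasing. The predictor's regret is $R_T=\sum_{t\le T}g_t(v^*,p_t)$. Throughout,
\[
F=\max\{1,f(T)\},\qquad T_0=\lfloor T/2\rfloor,\qquad F_0=f(T_0).
\]
The set of \emph{consistent values} is
\[
CV_f(t)=\{v\in[0,1]^k:\ \Lambda_{t'}(v)\le f(t')\text{ for all }t'<t\}.
\]
We abbreviate it to $CV(t)$. These sets are nested convex polytopes containing $v^*$. We write $\Pr_t$ for the uniform distribution on $CV(t)$, taken in its affine hull.

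The \emph{profile} in round $t$ is the distribution, under $\Pr_t$, of the ranking of the arms by $u_t(v,\cdot)$, with ties allowed. We consider three classes of predictors, all possibly randomized.
\begin{itemize}
\item A \emph{voting rule} chooses $p_t$ from $t$ and the current profile.
\item A \emph{majoritarian} predictor may use the entire history, but must predict arm $i$ whenever $i$ is the unique best arm with $\Pr_t$-probability at least $2/3$.
\item A \emph{set-based} predictor does not see the actions. Before choosing $p_t$, it receives $c^t$ and an arbitrary \emph{report} $S_t$ with $CV_f(t)\subseteq S_t\subseteq CV_{2f}(t)$. It may use all earlier costs, reports and predictions.
\end{itemize}
All of them may know $f$ and $T$. The first two classes are defined through the exact consistent set.

\section{Prediction Algorithms}

The algorithm of~\cite{ABMY19}, which we call \emph{Plurality}, predicts an arm maximizing $w_i=\Pr_t[g_t(v,i)=0]$. Define the \emph{support} of an arm $p$ to be
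\[
\min_i\ \Pr\nolimits_t[u_t(v,p)\ge u_t(v,i)].
\]
Since $\sum_iw_i\ge1$, the arm chosen by Plurality has support at least $1/k$.

Gr\"unbaum's inequality~\cite{Gru60} states that a closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. Hence the \emph{centroid rule}, which predicts a best arm for the centroid of $CV(t)$, achieves support at least $1/e$. So does the \emph{Simpson--Kramer rule}, the voting rule that predicts an arm of largest support. Both are majoritarian, because $1/e>1/3$.

\subsection{Regret Analysis}

We bound regret in terms of support. The first lemma will show that after a costly prediction, many consistent vectors assign a noticeable loss to the agent. The second limits how often this can happen.

\begin{lemma}\label{lem:shrink}
Let $v$ be uniform on a compact convex set $K\subset\mathbb R^k$ containing $v^*$. Let $h$ be convex, with $h(v^*)\le-\Delta<0$ and $\Pr[h(v)\ge0]\ge q>0$. Then
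\[
\Pr[h(v)\ge q\Delta/(2k)]\ge q/3.
\]
\end{lemma}
\begin{proof}
Put $\theta=q/(2k)$. By convexity, the map $v\mapsto(v+\theta v^*)/(1+\theta)$ sends $K\cap\{h<\theta\Delta\}$ into $K\cap\{h<0\}$. It multiplies volume in the affine hull of $K$ by at least $(1+\theta)^{-k}$. Therefore
\[
\Pr[h<\theta\Delta]\le(1+\theta)^k(1-q)\le e^{-q/2}\le1-q/3,
\]
where the last step uses $q\le1$. \qed
\end{proof}

\begin{lemma}\label{lem:depth}
Let $0<\beta\le1$, and let $d_1,\dots,d_T\ge0$ satisfy $\Pr_t[\ell_t(v)\ge d_t]\ge\beta$ for every $t$. Then
\[
\sum_{t\le T}d_t=O\!\left(\frac{kF\log T}{\beta}+k^2\right).
\]
\end{lemma}
\begin{proof}
When the agent uses up her regret allowance, the consistent set can become arbitrarily thin or lose dimensions. We therefore divide time into epochs. The first epoch starts in round~$1$. An epoch starting in round $b$ ends in the first round $b'\ge b$ such that
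\begin{equation}\label{eq:epoch}
\text{every }v\in CV(b)\text{ has }\Lambda_{t}(v)>f(t)-1/T\text{ for some }t\in[b,b'],
\end{equation}
or in round $T$ if there is no such round. The next epoch starts in round $b'+1$. Denote the epochs by $[b_j,b'_j]$, and put
\[
G_1=f(b'_1)+1/T,\qquad G_j=f(b'_j)-f(b_{j-1})+1/T\quad(j\ge2).
\]

\begin{claim}
We have $\sum_jG_j\le3F$. Moreover, for $t\in[b_j,b'_j]$,
\begin{equation}\label{eq:range}
\sum_{t'=b_j}^{t}\ell_{t'}(v)\le G_j\qquad\text{for all }v\in CV(t+1).
\end{equation}
\end{claim}
\begin{proof}
Since $f(b'_j)\le f(b_{j+1})$, the numbers $G_j-1/T$ sum to at most $f(T)$ over odd $j$, and likewise over even $j$. There are at most $T$ epochs, which gives the first assertion. For $j=1$, inequality~\eqref{eq:range} follows from the definition of $CV(t+1)$. For $j\ge2$, condition~\eqref{eq:epoch} for the previous epoch gives $\Lambda_{b_j-1}(v)>f(b_{j-1})-1/T$. Subtract this from $\Lambda_t(v)\le f(b'_j)$. \qed
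\end{proof}

Fix an epoch $[b,b']$ and let $G$ be its number $G_j$.

\begin{claim}
$\sum_{t=b}^{b'}\min\{d_t,G\}\le G+\frac{6G}{\beta}\bigl(1+k\ln(2T^2)\bigr)$.
\end{claim}
\begin{proof}
Measure volume in the affine hull of $CV(b)$. The epoch did not end before $b'$, so some $\bar v\in CV(b)$ has $\Lambda_t(\bar v)\le f(t)-1/T$ for all $b\le t<b'$. Each $\Lambda_t$ is $2T$-Lipschitz. Hence $CV(b')$ contains $\bar v+(CV(b)-\bar v)/(2T^2)$, and
\begin{equation}\label{eq:volratio}
\Vol(CV(b'))\ge(2T^2)^{-k}\,\Vol(CV(b)).
\end{equation}
For $b\le t\le b'$ define
\[
Z_t=\int_{CV(t)}\exp\Bigl(-\frac1G\sum_{t'=b}^{t-1}\ell_{t'}(v)\Bigr)\,dv .
\]
By~\eqref{eq:range}, the integrand lies in $[1/e,1]$. For $t<b'$, the hypothesis on $d_t$ and the inequality $1-e^{-x}\ge\min\{x,1\}/2$ give
\[
Z_t-Z_{t+1}\ge\frac{\beta}{e}\,\Vol(CV(t))\,(1-e^{-d_t/G})
\ge\frac{\beta\min\{d_t,G\}}{6G}\,Z_t .
\]
Thus $\sum_{t=b}^{b'-1}\min\{d_t,G\}\le(6G/\beta)\ln(Z_b/Z_{b'})$. By~\eqref{eq:volratio}, the logarithm is at most $1+k\ln(2T^2)$. Round $b'$ adds at most $G$. \qed
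\end{proof}

By the two claims, the terms $\min\{d_t,G\}$ sum to $O(kF\log T/\beta)$ over all epochs. It remains to bound the terms $(d_t-G)_+$. Let $U_{ij}(t)=\max_{v\in CV(t)}(v_i-v_j)$, which lies in $[-1,1]$ and is nonincreasing in $t$. For $t'\in\{t,t+1\}$,
\[
\max_{v\in CV(t')}\ell_t(v)=\max_i\bigl(U_{ia_t}(t')-c^t_i+c^t_{a_t}\bigr).
\]
The left side is at least $d_t$ for $t'=t$, and by~\eqref{eq:range} at most $G$ for $t'=t+1$. So $(d_t-G)_+\le\sum_{i,j}(U_{ij}(t)-U_{ij}(t+1))$. Over all rounds, these terms sum to at most $2k^2$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
A predictor whose predictions always have support at least $q>0$ has regret $O(k^2F\log T/q^2+k^3/q)$. In particular, Plurality has regret $O(k^4F\log T)$, and the Simpson--Kramer and centroid rules have regret $O(k^2F\log T+k^3)$.
\end{theorem}
\begin{proof}
Let $\Delta_t=(u_t(v^*,a_t)-u_t(v^*,p_t))_+$, so that $R_T\le f(T)+\sum_t\Delta_t$. If $\Delta_t>0$, apply Lemma~\ref{lem:shrink} to $CV(t)$ and $h(v)=u_t(v,p_t)-u_t(v,a_t)$. Since $\ell_t\ge h$, we get
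\[
\Pr\nolimits_t[\ell_t(v)\ge q\Delta_t/(2k)]\ge q/3.
\]
This also holds if $\Delta_t=0$. Now apply Lemma~\ref{lem:depth} with $d_t=q\Delta_t/(2k)$ and $\beta=q/3$. \qed
\end{proof}

\subsection{Counting Wrong Predictions}

Under the margin assumption below, Theorem~2 of~\cite{ABMY19} bounds the number of wrong predictions by $O(k^4F\log T/\Delta)$. This bound can be improved without changing the algorithm.

\begin{theorem}\label{thm:mistakes}
Suppose that in each round the best arm under $v^*$ leads every other arm by at least $\Delta>0$ in utility. Then Plurality has $p_t\ne a_t$ in $O((k^2F\log T+k^3)/\Delta)$ rounds.
\end{theorem}
\begin{proof}
The agent misses the best arm in at most $F/\Delta$ rounds. Consider any other round with $p_t\ne a_t$, and put $h(v)=\max_{i\ne a_t}u_t(v,i)-u_t(v,a_t)$. This function is convex, $h(v^*)\le-\Delta$, and $h\le\ell_t$. Also,
\[
\Pr\nolimits_t[h\ge0]\ge w_{p_t}\ge w_{a_t}\ge\Pr\nolimits_t[h<0],
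\]
so Lemma~\ref{lem:shrink} applies with $q=1/2$. Use Lemma~\ref{lem:depth} with $\beta=1/6$, taking $d_t=\Delta/(4k)$ in these rounds and $d_t=0$ in all others. \qed
\end{proof}

\subsection{Predicting from Reports}

Algorithm~\ref{alg:weighted} is a set-based predictor. It gives more weight to a value vector when its own past predictions would have been costly for an agent with those values. As written, it takes time exponential in $k$.

\begin{algorithm}[h]
\SetAlgoNoLine
$V_0\gets\{0,1/T,\dots,1\}^k$, and $\omega_1(v)\gets1$ for all $v\in V_0$\;
\For{$t=1,\dots,T$}{
 receive $c^t$ and $S_t$\;
 $V_t\gets\{v\in V_{t-1}:\ \mathrm{dist}_\infty(v,S_t)\le1/T\}$\;
 predict an arm $p_t$ minimizing $\sum_{v\in V_t}\omega_t(v)\,g_t(v,p_t)$\;
 $\omega_{t+1}(v)\gets\omega_t(v)\bigl(1+g_t(v,p_t)/(14F)\bigr)$ for all $v\in V_t$\;
}
\caption{Weighted prediction from reports}\label{alg:weighted}
\end{algorithm}

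\begin{theorem}\label{thm:reportupper}
For all reports with $CV_f(t)\subseteq S_t\subseteq CV_{2f}(t)$, Algorithm~\ref{alg:weighted} has regret $O(kF\log T)$.
\end{theorem}
\begin{proof}
Let $\hat v$ be a grid point nearest to $v^*$. Every report contains $v^*$, so $\hat v\in V_t$ for all $t$. For $v\in V_t$, the Lipschitz bound gives $\Lambda_{t-1}(v)\le2F+2$ and $\ell_t(v)\le\ell_t(v^*)+2\le F+2$. Hence $\Lambda_t(v)\le7F$. Put $V_{T+1}=V_T$ and
\[
\Phi_t=\sum_{v\in V_t}\omega_t(v)\,\bigl(14F-\Lambda_{t-1}(v)\bigr).
\]
For $v\in V_t$ we have
\[
0\le\omega_{t+1}(v)\bigl(14F-\Lambda_t(v)\bigr)
\le\omega_t(v)\bigl(14F-\Lambda_{t-1}(v)-g_t(v,a_t)+g_t(v,p_t)\bigr).
\]
Sum over $V_t\supseteq V_{t+1}$. The choice of $p_t$ gives $\Phi_{t+1}\le\Phi_t$, whatever the unseen action $a_t$ was. It follows that
\[
7F\,\omega_{T+1}(\hat v)\le\Phi_{T+1}\le\Phi_1\le14F(T+1)^k.
\]
The arm $p_t$ is a best arm for the $\omega_t$-weighted mean of $V_t$, which lies in $[0,1]^k$. So $g_t(\hat v,p_t)\le2$. Taking logarithms and using $\ln(1+x)\ge x/2$ on $[0,1]$, we obtain
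\[
\sum_{t\le T}g_t(\hat v,p_t)\le28F\bigl(k\ln(T+1)+1\bigr).
\]
Replacing $\hat v$ by $v^*$ changes this sum by at most $2$. \qed
\end{proof}

\section{Lower Bounds}

In this section the arms are numbered $0,\dots,k-1$. To \emph{offer} some arms means to give them specified costs in $[0,1]$ and to give every other arm $i$ the cost $2i+3$. Every $v\in[0,1]^k$ then ranks the other arms below the offered ones, in a fixed order, and predicting one of them costs at least $1$. A round that offers a single arm is \emph{idle}. The agent plays that arm, so $\ell_t$ vanishes on $[0,1]^k$.

Our instances have deterministic rewards and start with one idle round for each arm. After these rounds the agent knows $v^*$, and she always plays her best arm. She is thus a bandit learner with zero regret on these instances. Rounds that we do not describe are idle.

\subsection{A Chain with Clones}\label{sec:chain}

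Write $k=n+m+1$ with $n\ge1$ and $m\ge0$. Arms $0,\dots,n$ form the \emph{chain}, and arms $n+1,\dots,n+m$ are \emph{clones} of arm $0$. We use the volume-preserving coordinates
\[
v_0,\qquad x_i=v_i-v_{i-1}\ \ (1\le i\le n),\qquad z_i=v_{n+i}-v_0\ \ (1\le i\le m),
\]
and put $r=\sum_ix_i=v_n-v_0$. Assume $F_0\ge1$, and define
\[
\delta=\frac{12}{n\max\{m,1\}},\qquad A=\frac{F_0}{2\delta^2},\qquad
j_0=\lceil26A\rceil,\qquad N=\Bigl\lfloor\frac{T_0}{2^{16}k^2}\Bigr\rfloor .
\]
Since $A\ge1/288$, we have $j_0\le2^9A$. Assume also that $T_0\ge2^{25}k^2A$, so that $N\ge j_0$. For $j_0\le j\le N$ let $s_j=A/j$. Then
\begin{equation}\label{eq:harmonic}
\sum_{j=j_0}^Ns_j\ge A\ln\frac{N+1}{j_0}\ge A\ln\frac{T_0}{2^{25}k^2A}.
\end{equation}
Finally, let
\[
\eta=\frac{F_0}{2^{12}N},\qquad M=2^{15}kN,\qquad\tau=\frac{F_0}{M}=\frac{\eta}{8k}.
\]
We have $\eta=2^{-11}\delta^2s_N$ and $\delta\le12/n$. So every $s\in\{s_{j_0},\dots,s_N\}$ satisfies
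\begin{equation}\label{eq:params}
(1+\delta)s\le\frac12,\qquad\eta\le\frac{\delta s}{2},\qquad\eta\le\frac{s}{8n}.
\end{equation}
The true values $v^*$ have $v_0=1/4$, $x_i=s_N/(2n)$ and $z_i=i\eta/(m+1)$.

\paragraph{Preparation.}
After the initial idle rounds, each of the following offers is made $M$ times.
\begin{itemize}
\item For $1\le i\le n$, offer arms $i-1$ and $i$ at cost $0$. The agent plays $i$, so $\ell_t(v)=(-x_i)_+$.
\item For $1\le i\le m$, offer arms $0$ and $n+i$ at cost $0$. The agent plays $n+i$, so $\ell_t(v)=(-z_i)_+$.
\item For $1\le i\le m$, offer arm $0$ at cost $0$ and arm $n+i$ at cost $\eta$. The agent plays $0$, so $\ell_t(v)=(z_i-\eta)_+$.
\end{itemize}
This takes $k+(n+2m)M\le2kM\le T_0$ rounds in all. For $t>T_0$, every $v\in CV(t)$ has $\Lambda_{T_0}(v)\le F_0$, and therefore
\begin{equation}\label{eq:walls}
x_i\ge-\tau\ \ (1\le i\le n),\qquad-\tau\le z_i\le\eta+\tau\ \ (1\le i\le m).
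\end{equation}

\paragraph{Tests.}
Starting in round $T_0+1$, we hold one round for each $j=j_0,\dots,N$, called \emph{test $j$}. If $m\ge1$, it offers arm $n$ at cost $s_j$ and all clones at cost $0$. If $m=0$, it offers arm $0$ at cost $0$ and arm $n$ at a cost $\gamma_j\in[s_j,1]$ to be chosen later. Since $r(v^*)=s_N/2$, the agent plays her best clone in the first case and arm $0$ in the second. In both cases, predicting arm $n$ costs at least $s_j/2$.

\medskip
We compare the consistent set with the two bodies
\begin{align*}
P(s)&=\{v:\ 0\le v_0\le\tfrac12,\ x\ge0,\ z\in[0,\eta]^m,\ r\le s\},\\
Q(s)&=\{v:\ 0\le v_0\le1,\ \eqref{eq:walls}\text{ holds},\ r\le s+\eta+\tau\}.
\end{align*}
Note that $\Vol(P(s))=\eta^ms^n/(2\,n!)$.

\begin{lemma}\label{lem:sandwich}
Let $t$ be the round of test $j$, and let $s=s_j$. Then $P((1+\delta)s)\subseteq CV(t)$ and $\Vol(Q(s))\le4\,\Vol(P(s))$.
\end{lemma}
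\begin{proof}
Let $v\in P((1+\delta)s)$. By~\eqref{eq:params}, $v\in[0,1]^k$. It has zero loss in the first $T_0$ rounds. Its loss in an earlier test $i<j$ is at most $\eta+((1+\delta)s_j-s_i)_+$. The second term is at most $\delta s_j$, and it vanishes unless $i>j/(1+\delta)$. At most $\delta j$ integers $i<j$ satisfy that inequality. Hence
\[
\Lambda_{t-1}(v)\le N\eta+\delta j\cdot\delta s_j=N\eta+\delta^2A\le F_0 .
\]
As $f(t')\ge F_0$ for all $t'\ge T_0$, we get $v\in CV(t)$.

For the second assertion, use $(n+1)\tau\le\eta\le s/(8n)$ to obtain
\[
\frac{\Vol(Q(s))}{\Vol(P(s))}
=2\Bigl(1+\frac{2\tau}{\eta}\Bigr)^{m}\Bigl(1+\frac{\eta+(n+1)\tau}{s}\Bigr)^{n}
\le2\Bigl(1+\frac1{4k}\Bigr)^{m}\Bigl(1+\frac1{4n}\Bigr)^{n}.
\]
The right side is at most $2\sqrt e<4$. \qed
\end{proof}

\subsection{Plurality}

\begin{theorem}\label{thm:plurality}
There are absolute constants $c,C>0$ with the following property. If $k\ge3$, $F_0\ge1$ and $T\ge Ck^6F_0$, then there is an instance with a fixed cost sequence and a zero-regret agent on which Plurality has regret at least
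\[
c\,k^4F_0\ln\frac{T}{k^6F_0}.
\]
\end{theorem}
\begin{proof}
Use the construction with $n=\lfloor k/2\rfloor$ and $m=k-1-n\ge1$. Then $A=F_0n^2m^2/288=\Theta(k^4F_0)$, and the assumption on $T_0$ holds for large $C$. By~\eqref{eq:harmonic}, it suffices to show that Plurality predicts arm $n$ in every test. Fix a test, with round $t$ and cost $s$.

Every vector in $P((1+\delta)s)\setminus P((1+\delta/2)s)$ is consistent, by Lemma~\ref{lem:sandwich}. It votes for arm $n$, because $r-s>\delta s/2\ge\eta\ge z_i$ for all $i$. So the votes for arm $n$ have volume at least
\[
\bigl((1+\delta)^n-(1+\delta/2)^n\bigr)\Vol(P(s))\ge\frac{n\delta}{2}\,\Vol(P(s))=\frac6m\,\Vol(P(s)).
\]
A consistent vector that votes for clone $n+i$ has $z_i=\max_{i'}z_{i'}$ and $r\le s+z_i$. By~\eqref{eq:walls}, it lies in $Q(s)$. Since $Q(s)$ is symmetric in $z_1,\dots,z_m$, the votes for this clone have volume at most
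\[
\frac1m\,\Vol(Q(s))\le\frac4m\,\Vol(P(s)).
\]
No other arm receives votes, so arm $n$ is the unique winner. \qed
\end{proof}

The case $k=2$ is covered by Theorem~\ref{thm:voting} below.

\begin{remark}
Lemma~1 of~\cite{ABMY19} asserts that when Plurality predicts $p$ and the agent plays $a\ne p$, we have $c^t_a-c^t_p\ge L+(U-L)/(8k)$, where $[L,U]$ is the range of $v_a-v_p$ on $CV(t)$. This fails even for $f\equiv0$. Take $k\ge400$ and $n,m,\delta$ as in the last proof, so that $\delta<1/(8k)$. Let $s=1/26$, choose $\eta>0$ satisfying~\eqref{eq:params}, and define $v^*$ with $s$ in place of $s_N$. Make each preparation offer once. Then offer arm $0$ at cost $0$ and arm $n$ at cost $(1+\delta)s$. The consistent set becomes
\[
\{v\in[0,1]^k:\ x\ge0,\ z\in[0,\eta]^m,\ r\le(1+\delta)s\}.
\]
In a test with cost $s$, the volume comparison above applies with $\tau=0$. So $p=n$, while $a$ is a clone. Here $L=-(1+\delta)s$, $U=\eta$, and $c^t_a-c^t_p-L=\delta s<(U-L)/(8k)$.

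The faulty step in~\cite{ABMY19} is the claim that the volumes of parallel sections of a convex body form a concave function. In dimension $d$, Brunn's theorem gives this only for their $(d-1)$st roots.
\end{remark}

\subsection{Every Voting Rule}

Without clones, only two arms compete in each test. We can then choose the costs so that the profile does not reveal which of them is correct.

\begin{theorem}\label{thm:voting}
There are absolute constants $c,C>0$ with the following property. If $k\ge2$, $F_0\ge1$ and $T\ge Ck^4F_0$, then every voting rule and every majoritarian predictor has expected regret at least
\[
c\,k^2F_0\ln\frac{T}{k^4F_0}
\]
on some instance with a fixed cost sequence and a zero-regret agent.
\end{theorem}
\begin{proof}
Use the construction with $m=0$ and $n=k-1$. Then $\delta=12/n$ and $A=\Theta(k^2F_0)$. Fix $\alpha\in\{1/3,2/3\}$, and choose the costs $\gamma_j$ inductively. In the round $t$ of test $j$, Lemma~\ref{lem:sandwich} and~\eqref{eq:walls} give
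\[
\Pr\nolimits_t[r\le s_j]\le\frac{\Vol(Q(s_j))}{\Vol(P((1+\delta)s_j))}\le\frac{4}{(1+\delta)^n}\le\frac4{13}<\frac13 .
\]
The set $CV(t)$ has full dimension, so $r$ has a continuous distribution, and $r\le1$. We can therefore choose $\gamma_j\in[s_j,1]$ with $\Pr_t[r>\gamma_j]=\alpha$. This defines an instance $I_\alpha$ that does not depend on the predictor.

On $I_{2/3}$, a majoritarian predictor chooses arm $n$ in every test. Its regret is at least $\frac12\sum_js_j$.

For a voting rule, compare $I_{2/3}$ with the instance obtained from $I_{1/3}$ by exchanging the names of arms $0$ and $n$. Every test has the same profile in both. Two thirds of the voters rank $n$ first and $0$ second, one third do the reverse, and the other arms follow in a fixed order. The best arm is $0$ in the first instance and $n$ in the second. So in test $j$ the rule's two error probabilities sum to at least $1$, and each error costs at least $s_j/2$. On one of the two instances, the expected regret is at least $\frac14\sum_js_j$.

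In both cases~\eqref{eq:harmonic} completes the proof. \qed
\end{proof}

\subsection{Every Set-Based Predictor}

The last lower bound rests on the fact that an old consistent set remains a valid report for a long time. During that time the predictor learns nothing.

\begin{theorem}\label{thm:reportlower}
Let $k\ge2$, $F_0\ge1$ and $T\ge32kF$. For every set-based predictor, there are a zero-regret agent and a fixed sequence of costs and valid reports on which its expected regret is at least
\[
\frac{(k-1)F_0}{24}\Bigl\lfloor\log_2\frac{T}{16kF}\Bigr\rfloor .
\]
\end{theorem}
\begin{proof}
Let $J=\lfloor\log_2(T/(16kF))\rfloor$. Set $v^*_0=0$, and draw $v^*_1,\dots,v^*_{k-1}$ independently and uniformly from $[0,1]$. Almost surely none of them is a dyadic rational. Starting in round $T_0+1$, run one phase for each pair $(i,j)$ with $1\le i<k$ and $1\le j\le J$, in lexicographic order.

In phase $(i,j)$, let $s=2^{-j}$, and let $I=[\lambda,\lambda+s]$ be the dyadic interval of length $s$ containing $v^*_i$. Every round of the phase offers arm $0$ at cost $0$ together with arm $i$. First, arm $i$ has cost $\lambda$ for $\lceil F/s\rceil$ rounds, in which the agent plays $i$. Next, it has cost $\lambda+s$ for $\lceil F/s\rceil$ rounds, in which she plays $0$. Let $b$ be the following round. Then
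\begin{equation}\label{eq:window}
\lambda-s\le v_i-v_0\le\lambda+2s\qquad\text{for all }v\in CV_f(b).
\end{equation}
The phase ends with $\lfloor2F_0/(3s)\rfloor$ \emph{guessing rounds}, in which arm $i$ has cost $\lambda+s/2$ and the report is $CV_f(b)$. In all other rounds $t$, the report is $CV_f(t)$. Since $F/s\ge2$, the phase lasts at most $4F/s$ rounds. All phases together last at most $8kF2^J\le T/2$ rounds.

\begin{claim}
The reports are valid.
\end{claim}
\begin{proof}
Let $t$ be a guessing round. Clearly $CV_f(t)\subseteq CV_f(b)$. By~\eqref{eq:window}, a vector $v\in CV_f(b)$ has loss at most $3s/2$ in each guessing round of the phase, whichever of the two arms the agent plays. So for $b\le t'<t$ we have $\Lambda_{t'}(v)\le f(b-1)+F_0\le2f(t')$. Thus $v\in CV_{2f}(t)$. \qed
\end{proof}

Everything the predictor has seen by a guessing round of phase $(i,j)$ depends on $v^*_i$ only through $I$. Conditioned on its view, $v^*_i$ is therefore uniform on $I$. Predicting either offered arm has expected regret $s/8$, and any other arm is worse. The phase has at least $F_0/(3s)$ guessing rounds, so it contributes at least $F_0/24$ in expectation. Sum over the $(k-1)J$ phases, and fix a vector $v^*$ that attains at least the average. \qed
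\end{proof}

\section{Conclusion}

Under~\eqref{eq:regime}, the regret bound of Alaei et al.\ is the true worst-case order for their algorithm. A better voting rule saves a factor of $k^2$, and no voting rule saves more. Weighting the voters by the predictor's own past saves another factor of $k$. The remaining factor $k\log T$ is unavoidable for a predictor that sees the agent only through consistent sets known up to a factor of two in $f$.

Two questions remain. Algorithm~\ref{alg:weighted} remembers its predictions, and we do not know whether a rule that sees only the current report and costs can match it. We also do not know the exact number of wrong predictions of Plurality under the margin assumption of Theorem~\ref{thm:mistakes}.

\end{document}
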